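# A short proof that the data-driven LIS procedure matches its oracle

Claude

*Autonomous unpublished manuscript*

**Summary.** Sun and Cai (2009) showed that, in a two-state hidden Markov model, their data-driven multiple-testing procedure asymptotically reproduces the numbers of rejections and false positive results of the oracle procedure. It therefore attains the oracle's false discovery rate and, if a fixed proportion of hypotheses are not rejected, its false non-discovery rate. We give a self-contained proof that rests on three elementary lemmas. We assume a stationary chain with positive transition probabilities, positive continuous densities whose null-to-non-null ratio has infimum 0, and a consistent estimate in a continuous parameterization. The main step is a deterministic inequality that bounds the change in the number of rejections in terms of the total error in the test statistics. No doubly infinite model, limiting distribution or limiting threshold is needed.

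*Keywords*: False discovery rate; False non-discovery rate; Hidden Markov models; Local index of significance; Step-up procedure

## 1. Introduction

When hypotheses are ordered in time or along a genome, the non-null cases tend to occur in runs. A hidden Markov model (HMM) describes this pattern and allows each test to borrow evidence from its neighbours. To control the false discovery rate FDR (Benjamini and Hochberg, 1995) in an HMM, Sun and Cai (2009) ranked the hypotheses by their posterior null probabilities, which they called the local index of significance, LIS. Their oracle procedure rejects along this ranking for as long as the running average is at most the nominal level. Their data-driven procedure does the same with estimated parameters. Their main result (theorems 5 and 6 of that paper) is that the two procedures are asymptotically equivalent.

The original proof uses 16 lemmas. It introduces two further procedures that observe a doubly infinite sequence, shows by the ergodic theorem that their thresholds have a common limit, and transfers the conclusion back to the finite sample. Along the way, the limiting distribution function of LIS is taken to be continuous and strictly increasing, and a monotone ratio condition is imposed.

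The closest later work known to us is by Abraham *et al.* (2022), who established FDR control and power guarantees with nonparametrically estimated densities. For FDR, they compared the estimated and true posterior probabilities directly, using the smoothing bounds of De Castro *et al.* (2017), and showed that a positive fraction of hypotheses are rejected. We use both ideas; the second is also in Sun and Cai (2009). Their analysis of power again passes through the doubly infinite sequence and a limiting threshold, under a regularity condition on the distribution of the likelihood ratio.

In this paper we prove the equivalence without studying thresholds. The numbers of rejections are compared by an inequality about sorted sums, and the numbers of false positive results by Chebyshev's inequality conditionally on the data. Both facts that we need about the posterior distribution follow from a single scalar contraction.

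The HMM ingredients are known, although we prove them in full. The decomposition of the posterior log-odds appears in Chi (2011). The contraction is the two-dimensional case of that of Birkhoff (1957); it is familiar in filtering (Atar and Zeitouni, 1997) and from the link between binary HMMs and the Ising chain (Verbitskiy, 2015). Our lemma 2 is a truncated and summed version of the type of bound given by De Castro *et al.* (2017), and lemma 3 rests on the forgetting property that goes back to Baum and Petrie (1966). Perrot-Dockès *et al.* (2021) used the posterior law of the number of false positive results in a data-dependent set to construct confidence bounds. What we contribute is the stability inequality in lemma 1 and the observation that, combined with lemma 3, it replaces the whole limiting analysis.

Section 2 describes the model and the procedures, Section 3 states the theorems and Section 4 discusses the argument. Appendix A deduces the theorems from the three lemmas, which are proved in Appendix B.

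## 2. Multiple testing in a hidden Markov model

### 2.1. Oracle and data-driven procedures

Let $\theta_1,\ldots,\theta_m$ be a stationary Markov chain on $\{0,1\}$ with transition probabilities $a_{jk}$ and stationary distribution $(\pi_0,\pi_1)$. Hypothesis $i$ is null when $\theta_i=0$. Given the states, the observations $\mathbf x=(x_1,\ldots,x_m)$ are independent and $x_i$ has density $f_{\theta_i}$. Write $\vartheta$ for the collection of parameters, $\vartheta_0$ for its true value and $\hat\vartheta=\hat\vartheta(\mathbf x)$ for an estimate. Unmarked quantities refer to $\vartheta_0$, and a hat indicates that $\hat\vartheta$ has been substituted. The true and estimated LIS statistics are

$$T_i=P_{\vartheta_0}(\theta_i=0\mid\mathbf x),\qquad \hat T_i=P_{\hat\vartheta}(\theta_i=0\mid\mathbf x).$$

Fix $\alpha\in(0,1)$. For a vector $\mathbf t\in[0,1]^m$ with ordered values $t_{(1)}\le\cdots\le t_{(m)}$, the *step-up rule* rejects the hypotheses with the $R$ smallest values, where

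$$R=\max\Big\{0\le k\le m:\ \sum_{j=1}^k t_{(j)}\le\alpha k\Big\}.\tag{1}$$

The oracle procedure OR applies this rule to $(T_i)$, and the data-driven procedure LIS applies it to $(\hat T_i)$. Ties may be broken in any way that depends only on $\mathbf x$.

For OR, let $\mathcal R$ be the rejection set, $R$ its size and $V$ the number of null hypotheses in it. Let $S=m-R$, and let $U$ be the number of non-null hypotheses that are not rejected. With $0/0=0$, the false discovery and false non-discovery rates are

$$\mathrm{FDR}_{\rm OR}=E(V/R),\qquad \mathrm{FNR}_{\rm OR}=E(U/S).$$

The rates $\mathrm{FDR}_{\rm LIS}$ and $\mathrm{FNR}_{\rm LIS}$ are defined in the same way from $\hat{\mathcal R},\hat R,\hat V,\hat S$ and $\hat U$.

### 2.2. The forward–backward procedure on the log-odds scale

Suppose that the transition probabilities and densities are positive. Put $\ell(x)=\log\{f_0(x)/f_1(x)\}$, $\ell_i=\ell(x_i)$ and $b=\log(\pi_0/\pi_1)=\log(a_{10}/a_{01})$, and define

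$$\sigma(z)=\frac{e^z}{1+e^z},\qquad \phi(z)=\log\frac{a_{00}e^z+a_{01}}{a_{10}e^z+a_{11}}.$$

Let $u_i$ and $v_i$ be the log-likelihood ratios of $\theta_i=0$ against $\theta_i=1$ based on $x_1^{i-1}=(x_1,\ldots,x_{i-1})$ and on $x_{i+1}^m$ respectively. Past, present and future observations are independent given $\theta_i$, so Bayes's formula gives

$$T_i=\sigma(b+\ell_i+u_i+v_i).\tag{2}$$

Moreover,

$$u_1=v_m=0,\qquad u_{i+1}=\phi(u_i+\ell_i),\qquad v_{i-1}=\phi(v_i+\ell_i).\tag{3}$$

The recursion for $v$ is obtained by taking the ratio of the cases $j=0$ and $j=1$ in

$$p(x_i^m\mid\theta_{i-1}=j)=\sum_{k}a_{jk}\,f_k(x_i)\,p(x_{i+1}^m\mid\theta_i=k).$$

The recursion for $u$ is its mirror image, because $\pi_0a_{01}=\pi_1a_{10}$ makes the chain reversible.

Let $K=2\log(1/\min a_{jk})$, which exceeds 1. Since $e^{\phi(z)}$ lies between $a_{00}/a_{10}$ and $a_{01}/a_{11}$, we have $|\phi|\le K/2$. The derivative

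$$\phi'(z)=\sigma\{z+\log(a_{00}/a_{01})\}-\sigma\{z+\log(a_{10}/a_{11})\}$$

is continuous, lies in $(-1,1)$ and vanishes at $\pm\infty$. Hence there is a $\rho\in(0,1)$ such that, for all $z$ and $z'$,

$$|\phi(z)-\phi(z')|\le\min(K,\rho|z-z'|),\qquad |\sigma(z)-\sigma(z')|\le\min(K,|z-z'|).\tag{4}$$

## 3. Asymptotic equivalence of the oracle and data-driven procedures

We make the following assumptions.

*Assumption A.* Under $\vartheta_0$ the chain is stationary and all four transition probabilities are positive.

*Assumption B.* For $\vartheta$ in a neighbourhood of $\vartheta_0$, the densities $f_0$ and $f_1$ are positive and continuous on the real line. At $\vartheta_0$, $\inf_x\{f_0(x)/f_1(x)\}=0$.

*Assumption C.* The estimate is consistent: $|\hat\vartheta-\vartheta_0|\to^{\rm p}0$, for a distance in which $a_{jk}(\vartheta)$ and, for each fixed $x$, $f_j(x;\vartheta)$ are continuous at $\vartheta_0$.

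Assumption A is contained in assumptions 1 and 2 of Sun and Cai (2009), and assumption B in their assumption 5. Assumption C is their assumption 4, with the continuity of the parameterization written out. They use continuity in $\vartheta$ tacitly, when applying the continuous mapping theorem in their lemma 15, and remark 1 shows that it cannot be omitted. Their assumption 3 is not needed.

*Theorem 1.* Under assumptions A–C, $\hat R/R\to^{\rm p}1$ and $\hat V/V\to^{\rm p}1$ as $m\to\infty$. The numbers of true positive results also satisfy $(\hat R-\hat V)/(R-V)\to^{\rm p}1$.

*Theorem 2.* Under assumptions A–C, $\mathrm{FDR}_{\rm OR}-\mathrm{FDR}_{\rm LIS}\to0$ and $\mathrm{FDR}_{\rm LIS}\le\alpha+o(1)$. Furthermore, $\mathrm{FNR}_{\rm OR}-\mathrm{FNR}_{\rm LIS}\to0$ if either

(a) a fixed proportion of hypotheses are not rejected, in the sense that $P\{\max(S,\hat S)\ge cm\}\to1$ for some $c>0$, or

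(b) $\alpha\ne\pi_0$.

These statements contain theorems 5 and 6 of Sun and Cai (2009). Case (b) shows that their proviso (a) can matter at only one value of $\alpha$.

*Remark 1.* Let $a_{jk}=\frac12$, $f_0=N(0,1)$ and $f_1=N\{\mu(\vartheta),1\}$ for real $\vartheta$, where $\mu(\vartheta_0)=1$ and $\mu(\vartheta)=-1$ otherwise. The estimate $\hat\vartheta=\vartheta_0+1/m$ converges to $\vartheta_0$, but it ranks the hypotheses in the reverse of the oracle order. Whenever $\hat R>0$, an event whose probability tends to 1, we have $E(\hat V/\hat R\mid\mathbf x)\ge m^{-1}\sum_iT_i\to^{\rm p}\frac12$. Thus, without continuity, FDR control can fail for every $\alpha<\frac12$.

## 4. Discussion

The proof never shows that the two procedures reject nearly the same hypotheses. It shows only that their rejection sets have nearly the same size and nearly the same sum of true LIS values. This suffices because, given the data, the number of null hypotheses in any set is within $O_p(m^{1/2})$ of that sum.

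For this reason no regularity of the distribution of LIS is required. Such regularity is not automatic. If $a_{00}=a_{10}$ and $f_0/f_1$ is constant on an interval, then $T_i=\sigma(b+\ell_i)$ has an atom. Theorems 1 and 2 cover this case.

The argument also yields a rate. In addition to assumptions A–C, suppose that $|\hat\vartheta-\vartheta_0|=O_p(m^{-1/2})$ and that, near $\vartheta_0$, the $a_{jk}(\vartheta)$ are Lipschitz and $|\ell_\vartheta(x)-\ell(x)|\le M(x)|\vartheta-\vartheta_0|$ with $E\{M(x_1)\}<\infty$. Then inequality (9) below gives $\sum_i|\hat T_i-T_i|=O_p(m^{1/2})$. By inequalities (6) and (7), each ratio in theorem 1 is therefore $1+O_p(m^{-1/2})$.

## Appendix A: Proofs of main results

The first lemma is deterministic. The constraint in rule (1) can be read as $\sum_{j\le k}(t_{(j)}-\alpha)\le0$, so that values below $\alpha$ create a budget $W$ which larger values spend. This reading is familiar from knapsack formulations of multiple testing (Basu *et al.*, 2018). The lemma says that a large budget makes the stopping point stable.

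*Lemma 1.* Let the step-up rule, applied to $\mathbf t,\hat{\mathbf t}\in[0,1]^m$, give sets $\mathcal R$ and $\hat{\mathcal R}$ of sizes $R$ and $\hat R$. Put

$$D=\sum_{i=1}^m|\hat t_i-t_i|,\qquad W=\sum_{i=1}^m(\alpha-t_i)_+.$$

Then

(a) $R\ge W$ and, if $R<m$, $\sum_{i\in\mathcal R}t_i\ge\alpha R-1$;

(b) $|\hat R-R|\le1+mD/(W-D)$ if $D<W$;

(c) $\big|\sum_{i\in\hat{\mathcal R}}t_i-\sum_{i\in\mathcal R}t_i\big|\le2D+|\hat R-R|$.

*Lemma 2.* Under assumptions A–C, $\sum_{i=1}^m|\hat T_i-T_i|=o_p(m)$.

*Lemma 3.* Under assumptions A and B, for any set $\mathcal I\subset\{1,\ldots,m\}$ that is determined by $\mathbf x$,

$$\sum_{i\in\mathcal I}(1-\theta_i)=\sum_{i\in\mathcal I}T_i+O_p(m^{1/2}).$$

We also use the weak law of large numbers in the following form: for bounded $h$,

$$\sum_{i=1}^mh(\theta_i,x_i)=m\,E\{h(\theta_1,x_1)\}+O_p(m^{1/2}).\tag{5}$$

This follows from Chebyshev's inequality, since terms at distance $n\ge1$ have covariance $(a_{00}-a_{10})^n\,\mathrm{var}[E\{h(\theta_1,x_1)\mid\theta_1\}]$.

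### A.1. Proof of theorem 1

We apply lemma 1 with $t_i=T_i$ and $\hat t_i=\hat T_i$. By lemma 2, $D=o_p(m)$.

*Rejections.* Equation (2) and $|\phi|\le K/2$ give $W\ge\sum_ig(x_i)$, where

$$g(x)=[\alpha-\sigma\{b+K+\ell(x)\}]_+.$$

The function $g$ is continuous, and it is not identically 0 because $\inf\ell=-\infty$. As $x_1$ has a positive density, $w=E\{g(x_1)\}>0$. By equation (5), with probability tending to 1 we have both $W\ge wm/2$ and $D\le wm/4$. On this event, parts (a) and (b) of lemma 1 give

$$R\ge wm/2,\qquad|\hat R-R|\le1+4D/w=o_p(m).\tag{6}$$

Hence $\hat R/R\to^{\rm p}1$.

*False positive results.* Apply lemma 3 to $\mathcal R$ and to $\hat{\mathcal R}$, and then use part (c) of lemma 1:

$$|\hat V-V|\le2D+|\hat R-R|+O_p(m^{1/2})=o_p(m).\tag{7}$$

On the event $R<m$, lemma 3 and part (a) of lemma 1 give $V\ge\alpha R-O_p(m^{1/2})$. On the event $R=m$, equation (5) gives $V=\pi_0m+O_p(m^{1/2})$. Thus $V/m$ exceeds a positive constant with probability tending to 1, and $\hat V/V\to^{\rm p}1$.

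*True positive results.* Lemma 3 and rule (1) give $R-V\ge(1-\alpha)R-O_p(m^{1/2})$. The last assertion now follows from inequalities (6) and (7). $\square$

### A.2. Proof of theorem 2

If $n>0$ and $0\le\hat k\le\hat n$, then $k-(\hat k/\hat n)n=(k-\hat k)+(\hat k/\hat n)(\hat n-n)$, and so

$$\Big|\frac kn-\frac{\hat k}{\hat n}\Big|\le\frac{|\hat k-k|+|\hat n-n|}{n}.\tag{8}$$

By inequalities (6)–(8), $V/R-\hat V/\hat R\to^{\rm p}0$. This difference is bounded, so its expectation tends to 0. Also $E(V/R\mid\mathbf x)=\sum_{i\in\mathcal R}T_i/R\le\alpha$ by rule (1). This proves both statements about FDR.

Next, $U=\sum_i\theta_i-R+V$ and $S=m-R$, and likewise for $\hat U$ and $\hat S$. Hence $\hat U-U$ and $\hat S-S$ are $o_p(m)$. In case (a) it follows that $P(S\ge cm/2)\to1$. Inequality (8) then gives $U/S-\hat U/\hat S\to^{\rm p}0$, and we again take expectations.

For case (b), lemmas 2 and 3 and equation (5) show that $m^{-1}\sum_iT_i$ and $m^{-1}\sum_i\hat T_i$ both tend to $\pi_0$ in probability. If $\alpha<\pi_0$, the bound $\sum_iT_i\le\alpha m+S$ shows that (a) holds. If $\alpha>\pi_0$, both procedures reject every hypothesis with probability tending to 1, so both FNR levels tend to 0. $\square$

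## Appendix B: Proofs of other results

### B.1. Proof of lemma 1

Let $C(k)=\sum_{j\le k}t_{(j)}$, and define $\hat C(k)$ similarly. Each is the minimum, over index sets of size $k$, of the corresponding sum. Therefore $|\hat C(k)-C(k)|\le D$ for every $k$.

(a) The values that are at most $\alpha$ have an average of at most $\alpha$, so $R\ge\#\{i:t_i\le\alpha\}\ge W$. If $R<m$, the maximality of $R$ gives $C(R)+1\ge C(R+1)>\alpha(R+1)$.

(b) Suppose that $\hat R>R$. By maximality, the sum $\sum_{j\le R+1}(t_{(j)}-\alpha)$ is positive. Its last term is its largest and so is positive. The sum therefore contains all the negative values of $t_i-\alpha$, and these total $-W$. Its positive terms, at most $m$ in number, must total more than $W$. Hence $t_{(j)}-\alpha>W/m$ for $j=R+1$, and so for all $j>R$. It follows that

$$(\hat R-R-1)\frac Wm\le C(\hat R)-\alpha\hat R\le\hat C(\hat R)-\alpha\hat R+D\le D.$$

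If $R>\hat R$, exchange the two vectors and note that $\sum_i(\alpha-\hat t_i)_+\ge W-D$.

(c) The sum $\sum_{i\in\hat{\mathcal R}}t_i$ is within $D$ of $\hat C(\hat R)$, which is within $D$ of $C(\hat R)$, which is within $|\hat R-R|$ of $C(R)$. $\square$

### B.2. Proof of lemma 2

With probability tending to 1 the estimated transition probabilities and densities are positive, so equations (2) and (3) also hold with hats. We work on this event. Put

$$\eta=2\max_{j,k}|\log(\hat a_{jk}/a_{jk})|,\qquad d_i=\min(K,|\hat\ell_i-\ell_i|).$$

The definitions of $\phi$ and $b$ give $\sup_z|\hat\phi(z)-\phi(z)|\le\eta$ and $|\hat b-b|\le\eta$. In $\hat u_{i+1}=\hat\phi(\hat u_i+\hat\ell_i)$, replace $\hat\phi$, $\hat\ell_i$ and $\hat u_i$ in turn by their true versions. By inequality (4),

$$|\hat u_{i+1}-u_{i+1}|\le\eta+d_i+\rho|\hat u_i-u_i|.$$

Summing over $i$ and using $\hat u_1=u_1$, we obtain $(1-\rho)\sum_i|\hat u_i-u_i|\le\sum_i(\eta+d_i)$. The same bound holds for $v$. Equation (2) and inequality (4) give $|\hat T_i-T_i|\le\eta+d_i+|\hat u_i-u_i|+|\hat v_i-v_i|$, and hence

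$$\sum_{i=1}^m|\hat T_i-T_i|\le\frac3{1-\rho}\Big(m\eta+\sum_{i=1}^md_i\Big).\tag{9}$$

By assumption C, $\eta\to^{\rm p}0$. For small $\delta>0$ define

$$\omega_\delta(x)=\sup_{|\vartheta-\vartheta_0|<\delta}\min\{K,|\ell_\vartheta(x)-\ell(x)|\}.$$

This function is measurable, being a supremum of continuous functions. It is bounded by $K$ and tends to 0 pointwise as $\delta\to0$, so $E\{\omega_\delta(x_1)\}\to0$. For $\varepsilon>0$, Markov's inequality and stationarity give

$$P\Big(\sum_{i=1}^md_i>\varepsilon m\Big)\le P(|\hat\vartheta-\vartheta_0|\ge\delta)+\varepsilon^{-1}E\{\omega_\delta(x_1)\}.$$

Letting $m\to\infty$ and then $\delta\to0$ shows that $\sum_id_i=o_p(m)$. $\square$

### B.3. Proof of lemma 3

The posterior probability of a path $\boldsymbol\theta$ is proportional to $P(\boldsymbol\theta)\exp\{\sum_i\ell_i(1-\theta_i)\}$. The derivation of equations (2) and (3) is algebraic, so they give the marginals of this law for arbitrary real $\ell_1,\ldots,\ell_m$.

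Fix $j<i$ and change $\ell_j$ by any amount. This leaves $\ell_i$ and $v_i$ unchanged. By inequality (4), it moves $u_{j+1}$ by at most $K$, and hence moves $u_i$ and $T_i$ by at most $K\rho^{i-j-1}$. Letting $\ell_j\to\infty$ conditions the posterior law on $\theta_j=0$. Therefore

$$|\mathrm{cov}(\theta_i,\theta_j\mid\mathbf x)|=T_j\,|P(\theta_i=0\mid\theta_j=0,\mathbf x)-T_i|\le K\rho^{i-j-1}.$$

Given $\mathbf x$, the set $\mathcal I$ is fixed. Thus $\sum_{i\in\mathcal I}(1-\theta_i)$ has conditional mean $\sum_{i\in\mathcal I}T_i$ and conditional variance at most $m\{1+2K/(1-\rho)\}$. This bound does not depend on $\mathbf x$, and Chebyshev's inequality completes the proof. $\square$
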